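\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bdr}{bdr}
\newcommand\RE{\mathbb{R}}
\newcommand\cl{\mathsf{c}}

\title{An exact criterion for the equivalence of linear complementarity problems with application to counting their classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casta\~nos, Miranda-Villatoro and Franci introduced a topological equivalence between linear complementarity problems, and stated that two matrices are equivalent when a homeomorphism matches their complementary cones. We show that this criterion can fail, even for non-degenerate matrices of order three. We replace it by a criterion that is necessary and sufficient for all real square matrices: the homeomorphism must match the images of all faces of the orthants, up to a signed permutation of the labels. We then count the classes of $n\times n$ matrices. The number of stable classes and the number of non-degenerate classes are both $2^{n^4+O(n^3\log n)}$. For large $n$, the total number lies between $2^{1.0004\,n^4}$ and $2^{2n^4}$, so almost every class consists of degenerate matrices.
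\end{abstract}

\section{Introduction}

A bifurcation theory needs a notion of equivalence, a way of recognizing equivalent problems, and some knowledge of the resulting classes. For linear complementarity problems (LCPs), which model circuits with diodes, contact forces and market equilibria, it is natural to base such a theory on the complementary cones. Their position has long been used to study the existence and the number of solutions \citep{murty1972,cottle}.

\citet{cmf} call two matrices equivalent if their piecewise-linear maps agree up to homeomorphisms that respect the orthants. Their main result, Theorem~14, states that this happens exactly when a homeomorphism carries the complementary cones of one matrix onto those of the other. They apply it to classify stable matrices of order two. The journal version \citep{mcf} takes the condition on the cones as its definition and studies stability in any dimension. It asserts the passage from cones to maps only for non-degenerate matrices (Theorem~5.6 in the arXiv text). We know of no criterion that covers degenerate matrices, where continua of solutions occur, and of no estimate of the number of classes in general dimension.

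This paper supplies both, for the equivalence of maps defined in 2019. Theorem~\ref{thm:lift} characterizes, for arbitrary matrices, the homeomorphisms of the data space that lift to an equivalence. Its condition involves the lower-dimensional faces as well as the complementary cones. This is unavoidable: Examples~\ref{ex:two} and~\ref{ex:three} contradict the 2019 statement, and the second also contradicts its non-degenerate version. The earlier criterion remains valid when one of the matrices has no vanishing minor (Corollary~\ref{cor:generic}). Theorem~\ref{thm:count} shows that there are finitely many classes in each dimension, and that the binary logarithm of the number of stable classes is asymptotic to $n^4$. It also shows that the non-degenerate classes are a vanishing fraction of all classes.

Several of our tools are borrowed. That the images of the faces govern the fibres of a projection is familiar from fibre polytopes \citep{billera}, and our choice of a centre in each fibre is a variant of the maximum-entropy point of \citet{birch}. The upper bounds follow the sign-pattern method of \citet{goodman} and \citet{alon}. We apply it to the hyperplanes spanned by a configuration, which give a known refinement of the order type; see \citet{goaoc} for references. The idea of bounding regions from below by flats comes from the count of threshold functions by \citet{zuev}. The closest enumeration for LCPs that we know is that of \citet{foniok}. It counts cube orientations arising from $P$-matrices, all of which form one class here.

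Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} proves the criterion, bounds the number of classes from above, and realizes many classes by interconnecting scalar problems. Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear complementarity problems}

For $M\in\RE^{n\times n}$ and $q\in\RE^n$, the LCP $(M,q)$ asks for $z,w\ge0$ with $w=Mz+q$ and $w^\top z=0$. The substitution $x=w-z$ identifies its solutions with those of
\[
 f_M(x)=q,\qquad f_M(x):=\max(x,0)-M\max(-x,0).
\]
Each index $i$ carries two \emph{labels}, $i^+$ and $i^-$, with \emph{generators} $v_{i^+}=e_i$ and $v_{i^-}=-M_{\cdot i}$. A \emph{face} is a set $S$ of labels containing at most one label of each index. Put
\[
 O_S=\pos\bigl(\{e_i: i^+\in S\}\cup\{-e_i:i^-\in S\}\bigr),\qquad
 K^M_S=f_M(O_S)=\pos\{v_a:a\in S\},
\]
where $\pos$ denotes the generated cone and $\pos\emptyset=\{0\}$. The map $f_M$ is linear on each $O_S$. The \emph{support} of $x$ is the face $S$ for which $x$ lies in the relative interior $\ri O_S$.

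Faces with $n$ labels are \emph{maximal}, and faces with $n-1$ labels are \emph{facets}. For a maximal face $W$, the set $O_W$ is an orthant and $K^M_W$ is a \emph{complementary cone}. If $\alpha=\{i:i^-\in W\}$, its generators form the matrix $C_M(\alpha)$, which has the same nullity as the principal submatrix $M_{\alpha\alpha}$. Let $\nu(M)$ be the largest of these nullities. The matrix $M$ is \emph{non-degenerate} if $\nu(M)=0$.

A face $S$ is \emph{independent} if $\dim K^M_S=|S|$. By Carath\'eodory's theorem,
\begin{equation}\label{eq:cara}
 K^M_S=\bigcup\{K^M_T: T\subseteq S\text{ independent}\}.
\end{equation}

\subsection{Equivalence and stability}

\begin{defn}[\citealp{cmf}]\label{def:equiv}
The matrices $M,N\in\RE^{n\times n}$ are \emph{equivalent}, written $M\sim N$, if there are homeomorphisms $\varphi,\psi$ of $\RE^n$ such that $f_N\circ\psi=\varphi\circ f_M$ and $\psi$ permutes the orthants. A matrix is \emph{stable} if it is an interior point of its class.
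\end{defn}

Our $\varphi$ is the inverse of theirs. They require $\psi$ to induce an automorphism of the field of sets generated by the orthants. This is the same condition, because the atoms of that field are the sets $\ri O_S$. An equivalence maps the solution set of $(M,q)$ homeomorphically onto that of $(N,\varphi(q))$, continuously in $q$.

A \emph{signed permutation} is a permutation $\pi$ of the labels that sends each pair $\{i^+,i^-\}$ to such a pair. There are $2^nn!$ of them. We also write $\pi$ for the signed permutation matrix that maps each $O_S$ onto $O_{\pi S}$.

\section{Main results}\label{sec:main}

\subsection{Equivalence between cone configurations}

For a degenerate matrix, $f_M$ cannot be inverted on every orthant. We work fibre by fibre instead. Let $f:\RE^n\to\RE^n$ be any map that is linear on each $O_S$, and write $K_S=f(O_S)$ and $P_S(q)=f^{-1}(q)\cap O_S$.

\begin{lem}\label{lem:fibre}
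Let $S$ be a face.
\begin{enumerate}[(i)]
\item The fibre $f^{-1}(q)$ has a point with support $T$ if and only if $q\in\ri K_T$. For $q\in K_S$ there is a largest such $T\subseteq S$, which we denote by $S(q)$.
\item Suppose that $S(0)=\emptyset$. Then $f$ is proper on $O_S$. For $q\in K_S$, the function $\eta(x)=\sum_i\sqrt{|x_i|}$ has a unique maximizer $c_S(q)$ on $P_S(q)$. This point has support $S(q)$, equals $c_{S(q)}(q)$, and depends continuously on $q\in K_S$.
\end{enumerate}
\end{lem}

\begin{proof}
Linear maps send relative interiors onto relative interiors \citep[Thm.~6.6]{rock}, so $f(\ri O_T)=\ri K_T$. The support of the midpoint of two points of $P_S(q)$ is the union of their supports. This proves (i).

If $S(0)=\emptyset$, then $\|f(x)\|/\|x\|$ is bounded away from zero on $O_S\setminus\{0\}$. Thus $f$ is proper there and $P_S(q)$ is a polytope. The maximizer is unique because $\eta$ is strictly concave on $O_S$. Suppose that a point of $P_S(q)$ misses a label of $S(q)$, and move it a fraction $t$ of the way towards a point with support $S(q)$. Then $\eta$ gains a term of order $\sqrt t$ and loses $O(t)$. Hence the maximizer has support $S(q)$. It equals $c_{S(q)}(q)$ since $P_S(q)=P_{S(q)}(q)$.

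Let $q_k\to q$ in $K_S$. The error bound of \citet{hoffman} gives a constant $C$ such that $\operatorname{dist}(x,P_S(q'))\le C\|f(x)-q'\|$ for $x\in O_S$ and $q'\in K_S$. So there are $x_k\in P_S(q_k)$ with $x_k\to c_S(q)$. The sequence $c_S(q_k)$ is bounded. Each of its cluster points $x$ lies in $P_S(q)$ and satisfies $\eta(x)\ge\lim\eta(x_k)=\eta(c_S(q))$. Therefore $x=c_S(q)$.
\end{proof}

\begin{thm}\label{thm:lift}
Let $M,N\in\RE^{n\times n}$ be arbitrary, let $\varphi$ be a homeomorphism of $\RE^n$, and let $\pi$ be a signed permutation. The following are equivalent.
\begin{enumerate}[(a)]
\item There is a homeomorphism $\psi$ of $\RE^n$ with $f_N\circ\psi=\varphi\circ f_M$ and $\psi(O_S)=O_{\pi S}$ for all faces $S$.
\item $\varphi(K^M_S)=K^N_{\pi S}$ for all faces $S$.
\item $\varphi(K^M_S)=K^N_{\pi S}$ for all faces $S$ with $|S|\ge n-\nu(M)-1$.
\end{enumerate}
Moreover, $M\sim N$ if and only if some pair $(\varphi,\pi)$ satisfies these conditions.
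\end{thm}

\begin{proof}
Clearly (a) implies $M\sim N$. Conversely, a homeomorphism $\psi$ that permutes the orthants also permutes their intersections $O_S$ and preserves inclusions among them. It therefore permutes the $2n$ half-axes. Opposite half-axes are the only ones that share no orthant, so this is a signed permutation, and (a) holds for it. The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate.

Put $f=f_M$ and $f'=f_N\circ\pi$. Primes will mark objects attached to $f'$, so that $K'_S=K^N_{\pi S}$. By invariance of domain, a homeomorphism between closed convex sets preserves the dimension and the relative interior.

\emph{(c)$\Rightarrow$(b).} Let $W$ be maximal. Then $K_W$ and $K'_W$ have the same dimension $d\ge n-\nu(M)$. By (c), the independent $d$-element subsets of $W$ are the same for $f$ and $f'$. Every independent $T\subseteq W$ lies in such a subset $X$, so the independent faces are the same too. If $T\ne X$, then
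\[
 K_T=\bigcap_{a\in X\setminus T}K_{X\setminus\{a\}},
\]
and likewise for $f'$. Thus (c) gives $\varphi(K_T)=K'_T$ for all independent $T$, and \eqref{eq:cara} gives (b).

\emph{(b)$\Rightarrow$(a).} Taking $S=\emptyset$ shows that $\varphi(0)=0$. Since $\varphi(\ri K_T)=\ri K'_T$, Lemma~\ref{lem:fibre}(i) gives
\begin{equation}\label{eq:supp}
 S(q)=S'(\varphi(q))\qquad\text{for all }S\text{ and }q\in K_S.
\end{equation}
Call $S$ \emph{bounded} if $S(0)=\emptyset$. This means the same for $f$ and $f'$, and it passes to subsets of $S$. For bounded $S$, $x\in O_S$ and $t\in[0,1]$, set
\[
 H_S(x,t)=tx+(1-t)\,c_S(f(x)).
\]
Then $f(H_S(x,t))=f(x)$ and $H_S(H_S(x,s),t)=H_S(x,st)$.

By induction on $|S|$, we construct homeomorphisms $\psi_S:O_S\to O_S$ such that $\psi_S$ extends $\psi_T$ for $T\subset S$ and $f'\circ\psi_S=\varphi\circ f$ on $O_S$. For bounded $S$ we also require
\begin{equation}\label{eq:cone}
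 \psi_S(H_S(x,t))=H'_S(\psi_S(x),t)\qquad(x\in O_S,\ 0\le t\le1).
\end{equation}
The maps $\psi_T$ with $T\subsetneq S$ glue to a homeomorphism $\psi_\partial$ of the relative boundary $\partial O_S$, because their inverses glue as well.

\emph{Case 1: $S$ is independent.} This includes $S=\emptyset$. Both $f$ and $f'$ are injective on $O_S$, and we put $\psi_S=(f'|_{O_S})^{-1}\circ\varphi\circ f$. It extends $\psi_\partial$ by injectivity. Equation \eqref{eq:cone} holds because $H_S(x,t)=H'_S(x,t)=x$.

\emph{Case 2: $S$ is bounded and not independent.} We use \eqref{eq:cone} on the boundary as a definition:
\begin{equation}\label{eq:def}
 \psi_S(H_S(x,t)):=H'_S(\psi_\partial(x),t)\qquad(x\in\partial O_S,\ 0\le t\le1).
\end{equation}
We claim that, for each $q\in K_S$, this defines a bijection from $P_S(q)$ onto $P'_S(\varphi(q))$.

Suppose first that $T:=S(q)\ne S$. By \eqref{eq:supp}, the two fibres are $P_T(q)$ and $P'_T(\varphi(q))$, and both lie in $\partial O_S$. On them $H_S=H_T$ and $H'_S=H'_T$, by Lemma~\ref{lem:fibre}(ii). By \eqref{eq:cone} for $T$, the right side of \eqref{eq:def} equals $\psi_T(H_S(x,t))$. So $\psi_S$ is well defined on $P_S(q)$ and agrees there with $\psi_T$.

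Suppose next that $S(q)=S$. Then $P_S(q)$ is a polytope of dimension $|S|-\dim K_S\ge1$. Its relative boundary is $P_S(q)\cap\partial O_S$, and $c_S(q)$ lies in its relative interior. Thus every point other than $c_S(q)$ is $H_S(x,t)$ for exactly one pair with $x\in\partial O_S$ and $t>0$, while $t=0$ gives $c_S(q)$. The same holds for $P'_S(\varphi(q))$, and $\psi_\partial$ maps one relative boundary bijectively onto the other. This proves the claim.

It follows that $\psi_S$ is a bijection of $O_S$ with $f'\circ\psi_S=\varphi\circ f$. The map $H_S:\partial O_S\times[0,1]\to O_S$ is continuous and onto. It is proper, since it preserves $f$ and $f$ is proper on $O_S$. Hence it is a quotient map, and so is $H'_S$. By \eqref{eq:def}, both $\psi_S$ and its inverse are continuous. Taking $t=1$ shows that $\psi_S$ extends $\psi_\partial$. Finally, \eqref{eq:cone} follows from \eqref{eq:def} and the rule $H_S(H_S(x,s),t)=H_S(x,st)$.

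\emph{Case 3: $R:=S(0)\ne\emptyset$.} By \eqref{eq:supp}, there are zeros $\zeta_R$ of $f$ and $\zeta'_R$ of $f'$ with support $R$. We fix them once for each $R$, independently of $S$. Let $Z_S=\bigcup_{a\in R}O_{S\setminus\{a\}}$. The map $(x,t)\mapsto x+t\zeta_R$ is a homeomorphism from $Z_S\times[0,\infty)$ onto $O_S$. Indeed, $t$ is recovered from $y=x+t\zeta_R$ as the least ratio $y_i/(\zeta_R)_i$ over the indices of $R$. The same holds for $\zeta'_R$. Therefore
\[
 \psi_S(x+t\zeta_R):=\psi_\partial(x)+t\zeta'_R\qquad(x\in Z_S,\ t\ge0)
\]
is a homeomorphism of $O_S$, and $f'\circ\psi_S=\varphi\circ f$ by linearity. Let $T\subsetneq S$. If $R\not\subseteq T$, then $O_T\subseteq Z_S$, where $\psi_S=\psi_\partial$. If $R\subseteq T$, then $T(0)=R$ and $Z_T\subseteq Z_S$, so $\psi_T$ was defined by the same formula. In both cases $\psi_S$ extends $\psi_T$.

This completes the induction. The maps $\psi_S$ glue to a homeomorphism of $\RE^n$, and composing it with $\pi$ gives $\psi$.
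\end{proof}

For a non-degenerate $M$, condition (c) concerns only the maximal faces and the facets. The next two examples show that the maximal faces alone are not enough.

\begin{exmp}\label{ex:two}
Let
\[
 M=-\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad N=-\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
For both matrices, the complementary cone indexed by $\alpha$ is $\RE^2_+$ if $1\notin\alpha$ and $\pos\{e_2\}$ if $1\in\alpha$. However, $f_M^{-1}(0)$ is a point and $f_N^{-1}(0)$ is a half-line. An equivalence has $\varphi(0)=0$, so $M\not\sim N$.
\end{exmp}

\begin{exmp}\label{ex:three}
The matrices
\[
 M=-\begin{bmatrix}1&0&1\\0&1&1\\0&0&1\end{bmatrix},\qquad
 N=-\begin{bmatrix}1&0&1\\0&1&0\\0&0&1\end{bmatrix}
\]
are non-degenerate. For $3\notin\alpha$, both have the complementary cone $\RE^3_+$. For $3\in\alpha$, the cones are $\{q\ge0:q_3\le\min(q_1,q_2)\}$ and $\{q\ge0:q_3\le q_1\}$, respectively. Define
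\begin{align*}
 \chi_M(q)&=\bigl(\min(q_1,q_2,q_3),\ \min(q_1,q_2)-q_3,\ q_1-q_2\bigr),\\
 \chi_N(q)&=\bigl(\min(q_1,q_2,q_3),\ q_1-q_3,\ q_1-q_2\bigr).
\end{align*}
These are homeomorphisms of $\RE^3$: the last two components determine $q$ up to a multiple of $(1,1,1)$, and the first determines that multiple. Each sends $\RE^3_+$ onto $\{y_1\ge0\}$ and the smaller cone of its matrix onto $\{y_1,y_2\ge0\}$. So $\chi_N^{-1}\circ\chi_M$ maps every complementary cone of $M$ onto the cone of $N$ with the same index $\alpha$.

For $q=(1,1,1)$, the LCP $(M,q)$ has exactly five solutions, namely $z\in\{0,1\}^2\times\{0\}$ and $z=e_3$. Any LCP with matrix $N$ splits into a scalar problem with at most two solutions and a planar problem with at most four. It never has five solutions, so $M\not\sim N$.
\end{exmp}

The proof in \citet{cmf} defines $\psi$ on each orthant separately, and Example~\ref{ex:three} locates the gap. The pieces agree on a common face only if $\varphi$ respects the image of that face, and this does not follow from their hypothesis. It does follow when facets do not overlap.

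\begin{cor}\label{cor:generic}
Let $n\ge2$ and let $M$ be non-degenerate. Suppose that $\dim(K^M_F\cap K^M_{F'})\le n-2$ for all distinct facets $F,F'$, as is the case when no minor of $M$ vanishes. If a homeomorphism $\varphi$ of $\RE^n$ induces a bijection from the set of complementary cones of $M$ onto that of $N$, then $\varphi$ satisfies Theorem~\ref{thm:lift}(a) for some $\pi$.
\end{cor}

\begin{proof}
If no minor vanishes, any $n$ generators are linearly independent, so distinct facets span distinct hyperplanes.

Distinct maximal faces share at most one facet, so the $2^n$ complementary cones of $M$ are distinct. Hence $N$ is non-degenerate, and $\varphi(K^M_W)=K^N_{\beta W}$ for a permutation $\beta$ of the maximal faces. Suppose that $F'=\beta W\cap\beta W'$ is a facet. Then $\varphi^{-1}(\ri K^N_{F'})$ is a non-empty open subset of $\bdr K^M_W$ that lies in $\bdr K^M_{W'}$. By hypothesis, the intersection of these two boundaries consists of cones of dimension at most $n-2$, together with $K^M_{W\cap W'}$ if $W\cap W'$ is a facet. So $W\cap W'$ is a facet and $\varphi^{-1}(K^N_{F'})\subseteq K^M_{W\cap W'}$.

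Thus $\beta^{-1}$ preserves adjacency in the graph of the $n$-cube. It is then an automorphism of this graph, so $\beta$ comes from a signed permutation $\pi$. We have shown that $K^N_{\pi F}\subseteq\varphi(K^M_F)$ for every facet $F$. Conversely, let $q\in\ri K^M_F$ and let $W\supset F$ be maximal. Then $\varphi(q)\in K^N_{\pi F''}\subseteq\varphi(K^M_{F''})$ for some facet $F''\subset W$, which forces $F''=F$. Taking closures gives condition (c).
\end{proof}

\subsection{Classification of LCPs in arbitrary dimension}

Let $\cl(n)$ be the number of classes of $n\times n$ matrices. Let $\cl_{\rm nd}(n)$ and $\cl_{\rm st}(n)$ count the classes that contain a non-degenerate matrix and a stable matrix, respectively. Equivalence preserves the dimensions of the complementary cones, so it preserves non-degeneracy. Since non-degenerate matrices are dense, $\cl_{\rm st}(n)\le\cl_{\rm nd}(n)$.

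\begin{thm}\label{thm:count}
The number $\cl(n)$ is finite for every $n$. As $n\to\infty$:
\begin{enumerate}[(i)]
\item $n^4-O(n^3\log n)\le\log_2\cl_{\rm st}(n)\le\log_2\cl_{\rm nd}(n)\le n^4+O(n^3)$;
\item $1.0004\,n^4\le\log_2\cl(n)\le2n^4$ for all large $n$;
\item there are at least $2^{(1/81-o(1))n^4}$ pairwise inequivalent matrices of order $n$ that have the same complementary cone $\pos C_M(\alpha)$ for each $\alpha$.
\end{enumerate}
\end{thm}

We prove the upper bounds here and the rest in Section~\ref{sec:real}. For $n=1$ the class of $M$ is fixed by its sign, so let $n\ge2$. Order the labels. For a set $U$ of $n-1$ labels, let $h_U(q)$ be the determinant whose columns are the generators $v_a$, $a\in U$, followed by $q$. Let $\mathcal U$ be the family of all such sets $U$. When only non-degenerate matrices are considered, let $\mathcal U$ be the smaller family of facets. Consider the following polynomials in the entries of $M$:
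\begin{equation}\label{eq:polys}
 h_U(v_a)\quad(U\in\mathcal U,\ a\text{ a label}),\qquad
 \det(h_{U_1},\dots,h_{U_n})\quad(U_1,\dots,U_n\in\mathcal U).
\end{equation}

\begin{prop}\label{prop:signs}
If each polynomial in \eqref{eq:polys} has the same sign ($+$, $-$ or $0$) at $M$ as at $N$, then $M\sim N$. Consequently, stable matrices are dense.
\end{prop}

\begin{proof}
The forms $h_U$ include the coordinate functions up to sign. So the sets on which the sign vector $(\operatorname{sgn}h_U(q))_{U\in\mathcal U}$ is constant are the relatively open cells of a complete fan of pointed cones. The signs of the determinants in \eqref{eq:polys} determine which sign vectors occur; this is the fact that a chirotope determines its covectors \citep[Ch.~3]{om}. The sign vectors in turn determine the incidences between cells. Choose a point in each non-zero cell for $M$, and send it to a point of the corresponding cell for $N$. Extend linearly over the barycentric subdivision. The result is a homeomorphism $\varphi$ that preserves sign vectors.

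Let $T$ be independent for $M$. Extend it to a set $X$ of labels whose generators form a basis, taking $X$ to be a maximal face in the non-degenerate case. By Cramer's rule, the coordinates of $q$ in this basis are $h_{X\setminus\{a\}}(q)/h_{X\setminus\{a\}}(v_a)$, $a\in X$. Hence $X$ also gives a basis for $N$, and $\varphi$ preserves the signs of the coordinates. So $T$ is independent for $N$ and $\varphi(K^M_T)=K^N_T$. By symmetry the independent faces coincide, and \eqref{eq:cara} gives Theorem~\ref{thm:lift}(b).

For the last claim, use the larger family $\mathcal U$. The signs are locally constant outside the zero sets of those polynomials that do not vanish identically.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:count}]
A family of $P$ polynomials of degree at most $D$ in $k$ variables, with $P\ge k\ge2$, has at most $(50DP/k)^k$ sign patterns \citep[Thm.~6.2.1]{matousek}. Here we may take $D=k=n^2$ and $P=2n|\mathcal U|+\binom{|\mathcal U|}{n}$, so there are at most $(50P)^{n^2}$ classes. In general $|\mathcal U|\le4^n$, which gives $50P\le4^{n^2}$ for large $n$. For non-degenerate matrices $|\mathcal U|=n2^{n-1}$, which gives $P\le2^{n^2+O(n)}$.
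\end{proof}

\subsection{Realization of many classes via LCP interconnection}\label{sec:real}

We distinguish matrices by tests. A \emph{test} consists of faces $F_1,\dots,F_s$ and a face $W$. The matrix $M$ \emph{passes} it if $\bigcap_iK^M_{F_i}\subseteq K^M_W$. If $M\sim N$, then by Theorem~\ref{thm:lift}(b) the outcomes of all tests on $M$ are determined by $N$ and $\pi$. Therefore:
\begin{equation}\label{eq:tests}
 \text{matrices of order $n$ with $Q$ distinct outcome patterns meet at least $Q/(2^nn!)$ classes.}
\end{equation}
The patterns will correspond to the regions of the following arrangements.

\begin{lem}\label{lem:regions}
Let $\rho_1,\rho_2,\dots$ be real numbers that are algebraically independent over $\mathbb Q$, and let $D\ge2$. For $1\le j\le D$, let $\lambda_j,\mu_j$ be non-zero rationals, and let $\Lambda_j$ be a set of at least $\kappa$ rational linear combinations of $\rho_3,\rho_4,\dots$. Let $Y\subset\RE^D$ be a finite set containing $\prod_j(\{0,\lambda_j\rho_1,\mu_j\rho_2\}+\Lambda_j)$. Then the hyperplanes $y^\perp$, $y\in Y\setminus\{0\}$, cut $\RE^D$ into at least $\kappa^{D(D-1)}$ regions.
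\end{lem}

\begin{proof}
Form a $(D-1)\times D$ matrix $X$ as follows. Choose each entry of column $j$ from $\Lambda_j$. Then, for each $i$, add $\lambda_i\rho_1$ in position $(i,i)$ and $\mu_{i+1}\rho_2$ in position $(i,i+1)$. There are at least $\kappa^{D(D-1)}$ such matrices, and their rows lie in $Y\setminus\{0\}$.

We may treat the $\rho_i$ as indeterminates. Let $\Delta'$ and $\Delta''$ be the minors of $X$ that omit the last and the first column. They are forms of degree $D-1$. On setting $\rho_3=\rho_4=\dots=0$, they become non-zero multiples of $\rho_1^{D-1}$ and $\rho_2^{D-1}$. A common factor would be a form and would keep its degree under this substitution. So $\Delta'$ and $\Delta''$ are coprime and non-zero, and $\ker X$ is a line.

Suppose that another such matrix $\tilde X$ has the same kernel. Then $\tilde X=GX$ for a real matrix $G$. By Cramer's rule, each entry of $G$ equals both $P'/\Delta'$ and $P''/\Delta''$, where $P',P''$ are rational forms of degree $D-1$ or zero. Coprimality shows that $\Delta'$ divides $P'$, so $G$ is a rational matrix. Comparing the coefficients of $\rho_1$ gives $G=I$.

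The arrangement therefore has at least $\kappa^{D(D-1)}$ flats. The number of regions is the sum, over all flats, of the absolute value of the M\"obius function \citep{zaslavsky}. Each term is at least one \citep{rota}.
\end{proof}

The building block is the scalar LCP with matrix $-1$. For an input $u>0$ it acts as a switch, with output $z=0$ or $z=u$. We interconnect $n$ switches, indexed by the disjoint union
\[
 \{0\}\cup B\cup\{1,\dots,m\},\qquad n=1+|B|+m,\quad m\ge5.
\]
Let $B_1,\dots,B_m$ be distinct $r$-element subsets of $B$, with $r\ge2$. Put $d_{jl}=r|B_l\setminus B_j|$, so that $d_{jl}\ge r$ for $j\ne l$. Fix algebraically independent weights $\rho_1,\dots,\rho_m$. Given numbers $a_{jl}$, $\delta$ and $\varepsilon$, let $M(\delta,\varepsilon)=L-I$, where $L$ is defined by writing the equation $u=q+Lz$ as
\begin{equation}\label{eq:net}
\begin{aligned}
 u_b&=q_b &&(b\in B),\\
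 u_0&=q_0+\sum_{b\in B}z_b+\delta\sum_{l=1}^m\rho_lz_l,\\
 u_j&=q_j-r\sum_{b\in B_j}z_b-z_0+\varepsilon\sum_{l=1}^ma_{jl}z_l &&(1\le j\le m).
\end{aligned}
\end{equation}
The switches in $B$ select one of the rows $1,\dots,m$. Switch $0$ turns a subset of $\{1,\dots,m\}$ into a number, and the coefficients $a_{jl}$ will decide the tests.

The matrix $M_0=M(0,0)$ is triangular with diagonal $-1$, so every $M$ near $M_0$ is non-degenerate. For such $M$, write $u^\alpha(q)=C_M(\alpha)^{-1}q$. The complementary cone indexed by $\alpha$ is $\{q:u^\alpha(q)\ge0\}$. Let $F(\alpha,i)$ be the facet obtained by deleting the label of $i$; its cone is given by the further equation $u^\alpha_i(q)=0$. For $M=M(\delta,\varepsilon)$, the vector $u^\alpha(q)$ solves \eqref{eq:net} with $z_i=u_i$ for $i\in\alpha$ and $z_i=0$ otherwise.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:count}(i)]
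\emph{The tests.} Choose $k\in\{3,\dots,m\}$ and put $J_k=\{3,\dots,m\}\setminus\{k\}$. For each $j\in J_k$ choose $E_j\subseteq\{1,\dots,m\}\setminus\{j,k\}$, and put $E_1=E_2=\emptyset$. These choices define a test $p$ with the following $n-1$ facets:
\begin{enumerate}[(A)]
\item $F(\{b\},0)$ for $b\in B$;
\item $F(\alpha_j,j)$ for $j\in\{1,\dots,m\}\setminus\{k\}$, where $\alpha_j=\{0\}\cup B_j\cup E_j$;
\item $F(B_k,k)$.
\end{enumerate}
The face $W$ is the maximal face indexed by $\gamma=B_k\cup(\{1,\dots,m\}\setminus\{k\})$.

At $M_0$, the $n-1$ facet equations together with $q_0=-1$ have the unique solution
\[
 q_b=1\quad(b\in B),\qquad q_k=r^2,\qquad q_j=r^2+r-1\quad(j\ne k).
\]
At this point $u_b=1$ for every $\alpha$. The other coordinates are as follows, where $l\in\{1,\dots,m\}\setminus\{k\}$:
\[
\begin{array}{c|ccc}
 \alpha&u_0&u_l&u_k\\\hline
 \{b\}&0&\ge r^2-r&\ge r^2-r\\
 \alpha_j&r-1&d_{jl}&d_{jk}-r+1\\
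 B_k\text{ or }\gamma&r-1&d_{kl}+r-1&0
\end{array}
\]
In each case exactly one coordinate vanishes and the others are positive. Hence, for every $M$ in a neighbourhood of $M_0$, the cones of the $n-1$ facets meet in a ray. This ray is spanned by a point $q^p(M)$ with $q^p_0=-1$, which depends smoothly on $M$. Moreover, $M$ passes $p$ if and only if
\[
 \tau_p(M):=u^\gamma_k(q^p(M))\ge0.
\]

\emph{The outcomes.} Let $M=M(\delta,\varepsilon)$. The equations (A) give $q_b=1$ and equation (C) gives $q_k=r^2$, exactly. Therefore
\[
 \tau_p=\varepsilon\sum_{j\ne k}a_{kj}\,u^\gamma_j(q^p).
\]
At $\varepsilon=0$, the equations (B) give
\[
 q_j=r^2+u_0^{\alpha_j}=r^2+r-1+\delta y^p_j+O(\delta^2),\qquad y^p_j:=\sum_{l\in E_j}d_{jl}\rho_l,
\]
and so $u^\gamma_j=d_{kj}+r-1+\delta y_j^p+O(\delta^2)$. Note that $y^p_1=y^p_2=0$. We choose the numbers $a_{kj}$, $j\in J_k$, freely, and then choose $a_{k1}$ so that $\sum_{j\ne k}a_{kj}(d_{kj}+r-1)=0$. All remaining $a_{jl}$ are zero. Then
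\begin{equation}\label{eq:limit}
 \lim_{\delta\to0}\ \lim_{\varepsilon\to0}\ \frac{\tau_p}{\delta\varepsilon}=\sum_{j\in J_k}a_{kj}\,y^p_j.
\end{equation}

\emph{The count.} Discard the tests with $y^p=0$. For fixed $k$, Lemma~\ref{lem:regions} applies to the vectors $y^p\in\RE^{J_k}$, with $D=m-3$ and $\kappa=2^{m-4}$. For each of the $m-2$ values of $k$, place $(a_{kj})_{j\in J_k}$ in any region of the resulting arrangement. Take $\delta>0$ small and then $\varepsilon>0$ small. Every $\tau_p$ is then non-zero and has the sign of the right side of \eqref{eq:limit}. Distinct choices of regions give distinct outcome patterns, so the number of patterns is at least
\begin{equation}\label{eq:Q}
 \kappa^{(m-2)(m-3)(m-4)}\ge\kappa^{(m-4)^3}.
\end{equation}
Each pattern persists on an open set of matrices, and this set contains a stable matrix by Proposition~\ref{prop:signs}.

Finally, take $r=\lceil\log_2n\rceil$, $|B|=2r$ and $m=n-2r-1$. The sets $B_j$ exist because $\binom{2r}r\ge2^r\ge m$. By \eqref{eq:tests} and \eqref{eq:Q},
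\[
 \log_2\cl_{\rm st}(n)\ge(m-4)^4-\log_2(2^nn!)=n^4-O(n^3\log n).\qedhere
\]
\end{proof}

Degenerate matrices allow $\kappa$ to grow faster than $2^n$. We add generators that can replace a pair of switches in many ways.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:count}(ii)]
Let $m$ be large, and let $r$ be a prime with $m^{1/3}\le r=O(m^{1/3})$. Take $B\supseteq\mathbb F_r^2$, and let $B_1,\dots,B_m$ be the graphs of distinct polynomials of degree at most two over $\mathbb F_r$. Two graphs share at most two points, so $r(r-2)\le d_{jl}\le r^2$ for $j\ne l$.

Put $\omega=2^{11}+1$. Choose $g=\lfloor(m-2)/\omega\rfloor$ disjoint blocks of $\omega$ indices in $\{3,\dots,m\}$. Give each block two new variables $s,t$ and two new weights $\rho',\rho''$, keeping all weights algebraically independent. In \eqref{eq:net}, add $\delta(\rho's+\rho''t)$ to the equation for $u_0$, and add $-hs+h^2t$ to the equation for the $h$th index of the block. Let $G$ be the $n\times2g$ matrix of the added coefficients, and set
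\[
 \hat M=\begin{bmatrix}M(\delta,\varepsilon)&G\\0&0\end{bmatrix}.
\]
A new index $e$ has the generator $v_{e^-}=(-G_{\cdot e},0)$, and the corresponding variable is the coefficient of this generator. We use only faces without labels $e^+$, so all cones involved lie in $\RE^n\times\{0\}$.

Keep the faces (A), (C) and $W$, and modify the faces (B) with $j\in J_k$. In each block that contains neither $j$ nor $k$, choose $i\in\{1,\dots,\omega-1\}$. Delete the labels of its $i$th and $(i+1)$st indices, which are now excluded from $E_j$, and insert its two new labels $e^-$. In the equations, the two deleted coordinates of $u$ are set to zero, and $s,t$ become unknowns in their place. In the other blocks $s=t=0$. The cone of the new face is the set where $u_j=0$ and all other unknowns are non-negative.

At $\delta=\varepsilon=0$ this system is block triangular. It is non-singular, because each new $2\times2$ block has determinant $\pm i(i+1)$. The equation $u_j=0$ is unchanged, so $q^p$ is the same point as before. If $l$ is the $h$th index of a modified block, then $u_l=d_{jl}-hs+h^2t$. Since $d_{jl}/r^2\to1$ uniformly as $m\to\infty$,
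\[
 \frac s{r^2}\to\frac1i+\frac1{i+1},\qquad
 \frac t{r^2}\to\frac1{i(i+1)},\qquad
 \frac{u_l}{r^2}\to\Bigl(1-\frac hi\Bigr)\Bigl(1-\frac h{i+1}\Bigr).
\]
Thus, for large $m$, the numbers $s$, $t$ and the undeleted $u_l$ of the block are positive rationals. The coordinates outside the modified blocks are as in the table.

So again all unknowns except $u_j$ are positive. The derivation of \eqref{eq:limit} goes through, with
\[
 y^p_j=\sum_{l\in E_j}\rho_lu_l+\sum_{\text{modified blocks}}(\rho's+\rho''t),
\]
evaluated for the $j$th face at $\delta=\varepsilon=0$. This number determines $E_j$ and each pair $(s,t)$. The pair determines $i$, since $d_{jl}-hs+h^2t$ vanishes only for $h=i,i+1$. Each modified block thus offers $(\omega-1)2^{\omega-2}=2^{\omega+9}$ choices. The indices $1,2$ lie in no block and contribute $d_{j1}\rho_1$ and $d_{j2}\rho_2$ as before. Hence Lemma~\ref{lem:regions} and \eqref{eq:Q} apply with $\kappa=2^{(\omega+9)(g-2)}$.

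The order of $\hat M$ is $\hat n=1+|B|+m+2g$. We may add unused elements to $B$. So every large $\hat n$ is attained with $|B|=o(m)$, and then $\hat n=(1+2/\omega+o(1))m$. By \eqref{eq:tests},
\[
 \log_2\cl(\hat n)\ge\Bigl(\frac{1+9/\omega}{(1+2/\omega)^4}-o(1)\Bigr)\hat n^4 .
\]
For $\omega=2049$ the fraction equals $1.00048\ldots$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(iii)]
Take the matrices $M$ of order $n$ constructed in (i), with $2^{(1-o(1))n^4}$ outcome patterns. Let $\xi_b=2$ for $b\in B$ and $\xi_i=1$ otherwise. From \eqref{eq:net}, $\xi^\top v_a>0$ for every generator of $M_0$, and so for every generator of a nearby $M$. Let $\mathbf 1$ be the vector of ones. For large $\theta>0$, the matrix $A=I+\theta\mathbf 1\xi^\top$ is invertible and all the vectors $Av_a$ are positive. Define the matrix of order $3n$
\[
 \tilde M=\begin{bmatrix}-I_n&-A&AM\\0&0&0\\0&0&0\end{bmatrix},
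\]
with indices $1,\dots,3n$. Its complementary cone indexed by $\alpha$ is $\pos\{e_i:i\le n\text{ or }i\notin\alpha\}$, whatever $M$ is. On the other hand, the generators $v_{i^-}$ of $\tilde M$ with $i>n$ are the $2n$ vectors $(Av_a,0)$. So each $AK^M_S\times\{0\}$ is the cone of a face of $\tilde M$ that depends only on $S$. The tests carry over with the same outcomes, and \eqref{eq:tests} gives $2^{(1-o(1))n^4}$ classes of order $3n$. For the orders $3n+1$ and $3n+2$, repeat the last column and add zero rows.
\end{proof}

\section{Discussion and future directions}\label{sec:disc}

The class of an LCP is determined by the labelled images of the faces of the orthants, with no assumption on the matrix. The complementary cones alone do not determine it, and one family of cones can be shared by $2^{\Omega(n^4)}$ classes. Stable matrices are dense, but by Theorem~\ref{thm:count} their classes make up at most a fraction $2^{-(0.0004-o(1))n^4}$ of all classes.

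Two questions remain. The leading constant of $\log_2\cl(n)$ is located only between $1.0004$ and $2$, and we have not tried to optimize either bound. We also do not know whether the threshold $n-\nu(M)-1$ in Theorem~\ref{thm:lift}(c) can be raised when $\nu(M)\ge1$. Example~\ref{ex:three} shows that it cannot when $\nu(M)=0$.

\end{document}
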